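# Singular values of barrier-smoothed normal maps of monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how ill-conditioned the barrier-based smoothed normal map of Chua and Li is, when the problem is monotone and the barrier is logarithmically homogeneous and self-concordant. For a monotone linear complementarity problem over a closed convex cone with nonempty interior, we estimate every singular value of the Newton matrix, from above and below, in terms of a width of a set defined by the unsmoothed normal map. The estimates hold at every point, with constants that depend only on the barrier parameter and the norm of the linear map. If the solution set is nonempty, bounded and of dimension $d$, then exactly $d$ singular values have order $\mu^2$ along the smoothing path. The next one is at least of order $\mu^{2(1-\alpha)/(1+\alpha)}$ if and only if an error bound with exponent $\alpha\in(0,1]$ holds at a relative interior solution. Neither strict complementarity nor nondegeneracy is assumed. For continuously differentiable monotone problems with a unique solution, we characterize when the inverse Newton matrices stay bounded. Finally, we give a polyhedral cone in $\mathbb R^3$ on which every logarithmically homogeneous barrier with positive definite Hessians produces limiting Jacobians outside the Clarke Jacobian of the Euclidean projector.

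*2020 Mathematics Subject Classification.* 90C33, 90C31, 65K05.

*Key words and phrases.* Complementarity problem, smoothing approximation, normal map, singular values, error bound.

## 1. INTRODUCTION

Our subject is the *monotone nonlinear complementarity problem* $\mathrm{NCP}_K(F)$.

> Let $\mathbb E$ be a Euclidean space of dimension $n$, let $K\ne\mathbb E$ be a closed convex cone with nonempty interior and dual cone $K^\sharp$, and let $F:\mathbb E\to\mathbb E$ be monotone and continuously differentiable. Find $x$ such that
> $$x\in K,\qquad F(x)\in K^\sharp,\qquad \langle x,F(x)\rangle=0.$$

The solutions are the projections onto $K$ of the zeros of the *normal map*
$$F^{\rm nor}(z)=F(\operatorname{Proj}_K(z))+z-\operatorname{Proj}_K(z).$$
Chua and Li [7] use a barrier $f$ for $K$ to approximate $\operatorname{Proj}_K$ by the inverse $p(\cdot,\mu)$ of $x\mapsto x+\mu\nabla f(x/\mu)$. They then apply Newton's method, inside a proximal point algorithm, to the *smoothed normal map*
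$$F^{\rm nor}_\mu(z)=F(p(z,\mu))+z-p(z,\mu).$$
Their proximal terms guard against ill-conditioning near the boundary of the cone. We ask what this ill-conditioning consists of. How many singular values of the *Newton matrix* $JF_\mu^{\rm nor}(z)$ are small? How small are they? Could another barrier remove them?

Earlier answers depend on the structure of the cone. In smoothing methods, one usually shows that limits of smoothed Jacobians are generalized Jacobians, a property known as Jacobian consistency (see, e.g., [5] and [10]), and then asks for the latter to be nonsingular. For semidefinite programs, Chan and Sun [4] proved that the nonsingularity needed by smoothing methods is equivalent to strong regularity. See [11] for symmetric cones, and [12] for strong regularity over $C^2$-cone reducible sets. Barrier-based smoothing over definable sets is studied in [6], and self-concordance is used in [8] to bound the complexity of a smoothing method over symmetric cones.

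For interior-point methods, the asymptotic structure of Newton systems in nonlinear and semidefinite programming has been described under strict complementarity; see, e.g., [1], [20] and [21]. Renegar [15] bounded condition numbers in the barrier method in terms of distance to ill-posedness. Error bounds for semidefinite systems were related to eigenvalues of matrix variables along central paths in [18] and [19]. We know of no two-sided description of the singular values for general cones and degenerate problems.

We give such a description when $F$ is affine and $f$ is a logarithmically homogeneous self-concordant barrier with parameter $\vartheta$. Given $z$ and $\mu$, let $X(z,\mu)$ be the set of vectors $\operatorname{Proj}_K(z')-p(z,\mu)$, where $z'$ satisfies
$$\|\operatorname{Proj}_K(z')-p(z,\mu)\|\;\|F^{\rm nor}(z')-F^{\rm nor}_\mu(z)\|\le5\vartheta\mu^2.\tag{1}$$
This set records how far exact solutions can be moved by perturbations that are inversely proportional to the displacement. Its *Kolmogorov widths* are
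$$w_k=\inf_{\dim V=k-1}\ \sup_{v\in X(z,\mu)}\operatorname{dist}(v,V),\qquad k=1,\dots,n,\tag{2}$$
where $V$ ranges over linear subspaces. We prove that the $k$th smallest singular value of the Newton matrix equals
$$\min\{1,\ \mu^2/w_k^2\}$$
up to factors depending only on $\vartheta$ and $\|JF\|$; see Proposition 2.1 and Theorem 3.1.

When the solution set is nonempty and bounded, we deduce that ill-conditioning along the smoothing path has exactly two causes. Each dimension of the solution set contributes one singular value of order $\mu^2$. The others stay bounded away from zero if and only if a Lipschitz error bound holds at a relative interior solution. Changing the barrier within our class changes none of the orders.

The proofs combine two known tools: primal and dual Dikin ellipsoids [14], and enlargements of monotone operators [3]. That Dikin ellipsoids reflect the shape of sets of nearly optimal points is classical; see also [9] for the geometry of these sets. Those sets alone do not determine the singular values (Remark 3.1), which is why perturbations of $F$ enter our estimates.

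Section 2 collects the facts we need about barriers and approximate solutions. Section 3 proves the singular value estimates, and Section 4 relates them to error bounds. Section 5 treats nonlinear $F$. Section 6 examines the dependence on $\vartheta$, and shows that Jacobian consistency can fail for every barrier in our class.

## 2. SMOOTHING AND APPROXIMATE SOLUTIONS

Write $K$ as the orthogonal product of a pointed cone $K_0$ and a linear space. Except in Proposition 6.1, $f$ is a $\vartheta$-logarithmically homogeneous self-concordant barrier for $K_0$, extended to be constant along the linear space. Thus $p$ acts as the identity on free variables, as in [7, Section 6].

For $z\in\mathbb E$ and $\mu>0$, we write throughout
$$x=p(z,\mu),\qquad s=x-z=-\mu^2\nabla f(x),$$
$$H=\mu^2\nabla^2f(x),\qquad M=JF(x),\qquad A=M+H,$$
and $\|v\|_H=\langle v,Hv\rangle^{1/2}$. Monotonicity of $F$ gives
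$$\|v\|_H^2\le\langle v,Av\rangle.\tag{3}$$

We use the following facts from [14, Chapter 2]. First,
$$\vartheta\ge1,\qquad \langle x,s\rangle=\vartheta\mu^2,\qquad Hx=s.\tag{4}$$
Second, the closed unit Dikin ellipsoids of the barrier and of its conjugate lie in the respective cones; i.e.,
$$\|v\|_H\le\mu\quad\Longrightarrow\quad x\pm v\in K\ \text{ and }\ s\pm Hv\in K^\sharp.\tag{5}$$
We also recall from [7, Section 4] that $p(\cdot,\mu)\to\operatorname{Proj}_K$ uniformly as $\mu\to0^+$.

Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $A$, and let $\tau_1\le\dots\le\tau_n$ be those of the Newton matrix $\mathcal J=JF_\mu^{\rm nor}(z)$. Let $V_k$ be the span of orthonormal right singular vectors of $A$ for $\sigma_1,\dots,\sigma_k$, with $V_0=\{0\}$. It is enough to study $A$.

**Proposition 2.1.** *With $C=1+\|M\|$,*
$$\frac{\sigma_k}{\sigma_k+C}\le\tau_k\le\min\{\sigma_k,C\},\qquad k=1,\dots,n.$$

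*Proof.* Since $J_zp=(I+H)^{-1}$, we have $\mathcal J=(M+H)(I+H)^{-1}$, whence $\|\mathcal J\|\le C$. For $v\ne0$, put $h=(I+H)v=Av+(I-M)v$. Then $\mathcal Jh=Av$ and $\|v\|\le\|h\|\le\|Av\|+C\|v\|$. Therefore
$$\frac{\|Av\|}{\|Av\|+C\|v\|}\le\frac{\|\mathcal Jh\|}{\|h\|}\le\frac{\|Av\|}{\|v\|}.$$
As $v\mapsto h$ is a linear bijection, the min–max formula for singular values completes the proof. $\square$

Let $N_K$ be the normal cone map of $K$. The operators $T=F+N_K$ and $T_\mu=F+\mu^2\nabla f$ are maximal monotone, each being the sum of a continuous monotone map and a subdifferential [17, Chapter 12]. In particular, the solution set $S=T^{-1}(0)$ is closed and convex.

**Definition 2.1.** A *pair* is an element $(x',s')$ of $K\times K^\sharp$. Its *gap* is $\langle x',s'\rangle$, and its *residual* is $F(x')-s'$. A point $x'$ is an *$\varepsilon$-solution* if $(x',F(x'))$ is a pair with gap at most $\varepsilon$.

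Thus $r'\in T(x')$ if and only if $(x',F(x')-r')$ is a pair with gap zero. By Moreau's decomposition, this holds if and only if $x'=\operatorname{Proj}_K(z')$ and $r'=F^{\rm nor}(z')$ for some $z'$. The pair $(x,s)$ has gap $\vartheta\mu^2$ and residual $F_\mu^{\rm nor}(z)$. By (4) and (5),
$$\|v\|_H\le\mu\quad\Longrightarrow\quad(x+v,\,s-Hv)\text{ is a pair with gap }\vartheta\mu^2-\|v\|_H^2.\tag{6}$$

Part (b) of the next lemma is the Brøndsted–Rockafellar property of enlargements; see [3].

**Lemma 2.1.** *Let $(\tilde x,\tilde s)$ be a pair with residual $\tilde r$ and gap at most $\varepsilon>0$.*

(a) *If $r'\in T(x')$, then $\langle\tilde x-x',\tilde r-r'\rangle\ge-\varepsilon$.*

(b) *For each $t>0$, there are $x'$ and $r'\in T(x')$ with $\|x'-\tilde x\|\le t$ and $\|r'-\tilde r\|\le\varepsilon/t$.*

*Proof.* With $s'=F(x')-r'$, monotonicity gives
$$\langle\tilde x-x',\tilde r-r'\rangle\ge-\langle\tilde x-x',\tilde s-s'\rangle\ge-\langle\tilde x,\tilde s\rangle.$$
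For (b), put $\lambda=\varepsilon/t^2$. By Minty's theorem, there is $x'$ with $r':=\tilde r-\lambda(x'-\tilde x)\in T(x')$. Part (a) yields $\lambda\|x'-\tilde x\|^2\le\varepsilon$, and both bounds follow. $\square$

**Lemma 2.2.** *Suppose that $S$ is nonempty and bounded.*

(a) *If the gaps and residuals of pairs $(x_j,s_j)$ tend to zero, then $\operatorname{dist}(x_j,S)\to0$.*

(b) *For each $\mu>0$, the map $F_\mu^{\rm nor}$ has a zero.*

*Proof.* If a maximal monotone operator has a nonempty bounded value at a point, then that point is interior to its domain, and the operator is locally bounded there [17, 12.37 and 12.38]. Hence there are $\delta,R>0$ such that $T^{-1}(r)$ is nonempty and lies in the ball of radius $R$ about the origin whenever $\|r\|\le\delta$. Part (a) follows from Lemma 2.1(b) with $t=\sqrt\varepsilon$ and the closedness of the graph of $T$.

For $\lambda>0$, let $x_\lambda$ solve $T_\mu(x_\lambda)=-\lambda x_\lambda$. If $\|x_\lambda\|>R$, take $r'=\delta x_\lambda/\|x_\lambda\|$ and $x'\in T^{-1}(r')$. By Lemma 2.1(a),
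$$\delta(\|x_\lambda\|-R)\le\langle x_\lambda-x',\lambda x_\lambda+r'\rangle\le\vartheta\mu^2.$$
So $\{x_\lambda\}$ is bounded, and any limit point as $\lambda\to0^+$ is a zero of $T_\mu$. Since $F_\mu^{\rm nor}=T_\mu\circ p(\cdot,\mu)$, this proves (b). $\square$

Under the hypothesis of Lemma 2.2, we call any choice of zeros $z(\mu)$ of $F_\mu^{\rm nor}$ a *smoothing path*.

## 3. SINGULAR VALUES

For a pair $(x',s')$, define the nonnegative number
$$\gamma(x',s')=\langle x',s\rangle+\langle x,s'\rangle=\vartheta\mu^2+\langle x',s'\rangle-\langle x'-x,s'-s\rangle.$$
In particular, $\gamma(x,s)=2\vartheta\mu^2$. If $F_\mu^{\rm nor}(z)=0$ and the pair has residual $r'$, then $s'-s=F(x')-F(x)-r'$, so that
$$\gamma(x',s')\le\vartheta\mu^2+\langle x',s'\rangle+\langle x'-x,r'\rangle.\tag{7}$$

The following lemma is the key estimate. It allows the single matrix $A$ to control pairs far from $(x,s)$, and does not require $F$ to be affine.

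**Lemma 3.1.** *Let $(x',s')$ and $(x'',s'')$ be pairs, and put $r=M(x'-x'')-(s'-s'')$. If $\sigma_k>0$, then*
$$\operatorname{dist}(x'-x'',V_{k-1})\le\frac{\|r\|}{\sigma_k}+\frac{\gamma(x',s')+\gamma(x'',s'')}{\mu\sqrt{\sigma_k}}.$$

*Proof.* If $\|y\|_H\le\mu$, then (5) gives $\langle x\pm y,s'\rangle\ge0$ and $\langle x',s\pm Hy\rangle\ge0$. By scaling, for every $y\in\mathbb E$,
$$\mu\,|\langle y,s'+Hx'\rangle|\le\|y\|_H\,\gamma(x',s'),\tag{8}$$
and likewise for the second pair.

Let $u$ be the component of $x'-x''$ orthogonal to $V_{k-1}$. The singular value decomposition provides $y$ with $A^Ty=u$ and $\|y\|\le\|u\|/\sigma_k$. By (3),
$$\|y\|_H^2\le\langle A^Ty,y\rangle\le\|u\|^2/\sigma_k.$$
Moreover,
$$\|u\|^2=\langle y,A(x'-x'')\rangle=\langle y,r\rangle+\langle y,s'+Hx'\rangle-\langle y,s''+Hx''\rangle.$$
Inserting (8) and the two bounds on $y$ proves the lemma. $\square$

**Theorem 3.1.** *Let $F$ be affine and monotone. For every $z\in\mathbb E$, every $\mu>0$ and $k=1,\dots,n$, the width (2) lies in $(0,\infty]$ and satisfies*
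$$\frac{\mu^2}{4w_k^2}\le\sigma_k\le\frac{81\vartheta^2\mu^2}{w_k^2},$$
*with the convention $1/\infty=0$.*

*Proof.* Subtracting a constant from $F$ changes neither $A$ nor $X(z,\mu)$, so we assume that $F_\mu^{\rm nor}(z)=0$. Put $\varepsilon=\vartheta\mu^2$. Then $x'-x\in X(z,\mu)$ if and only if $\|x'-x\|\|r'\|\le5\varepsilon$ for some $r'\in T(x')$.

For the first inequality, take any $b>0$ with $\sigma_kb^2\le\mu^2$ and any subspace $V$ of dimension $k-1$. Choose $v\in V_k\cap V^\perp$ with $\|v\|=b$. By (3), $\|v\|_H^2\le\sigma_kb^2\le\mu^2$. Hence, by (6), $(x+v,s-Hv)$ is a pair with gap at most $\varepsilon$. Its residual is $Av$, and $\|Av\|\le\sigma_kb\le\varepsilon/b$.

Lemma 2.1(b) now gives $r'\in T(x')$ with
$$\|x'-x-v\|\le b/2,\qquad\|r'\|\le3\varepsilon/b.$$
Thus $\|x'-x\|\|r'\|\le9\varepsilon/2$, while $\operatorname{dist}(x'-x,V)\ge b/2$. Consequently $w_k\ge b/2$. This proves the first inequality, and shows that $w_k=\infty$ when $\sigma_k=0$.

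For the second inequality, assume $\sigma_k>0$. Let $x'-x\in X(z,\mu)$, with $r'$ as in the description of this set, and suppose that $a=\operatorname{dist}(x'-x,V_{k-1})>0$. Then $\|r'\|\le5\varepsilon/a$, and (7) gives $\gamma(x',F(x')-r')\le6\varepsilon$. Lemma 3.1, with $(x,s)$ as the second pair, yields
$$a\le\frac{5\varepsilon}{a\sigma_k}+\frac{8\varepsilon}{\mu\sqrt{\sigma_k}}.$$
So $t=a\sqrt{\sigma_k}/\mu$ satisfies $t\le5\vartheta/t+8\vartheta$, whence $t\le9\vartheta$. Taking $V=V_{k-1}$ in (2) completes the proof. $\square$

The set $X(z,\mu)$ still depends on the barrier through its centre. We next give a description that does not involve the barrier at all.

**Definition 3.1.** Let $D(\varepsilon,\delta)$ be the set of vectors $v$ for which there are an $\varepsilon$-solution $x_0$ and a vector $r$ satisfying
$$\|r\|\le\delta,\qquad x_\pm:=x_0\pm v\in K,\qquad s_\pm:=F(x_\pm)\mp r\in K^\sharp.\tag{9}$$
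Let $\beta_k(\varepsilon)$ be the supremum of all $\beta>0$ such that $D(\varepsilon,\varepsilon/\beta)$ contains the ball of radius $\beta$ about the origin in some $k$-dimensional subspace. We call such $\beta$ *admissible*.

**Theorem 3.2.** *If $F$ is affine and monotone, and $F_\mu^{\rm nor}(z)=0$, then for $k=1,\dots,n$,*
$$\frac{\mu^2}{\beta_k(\vartheta\mu^2)^2}\le\sigma_k\le\frac{(2\vartheta+1)^2\mu^2}{\beta_k(\vartheta\mu^2)^2}.$$

*Proof.* Put $\varepsilon=\vartheta\mu^2$. Suppose that $\sigma_k\beta^2\le\mu^2$, and let $v\in V_k$ with $\|v\|\le\beta$. By (3) and (5), conditions (9) hold with $x_0=x$, $r=Av$ and $\delta=\varepsilon/\beta$. So $\beta$ is admissible, which proves the first inequality.

Now let $\sigma_k>0$ and let $\beta$ be admissible. The corresponding ball contains a vector $v\perp V_{k-1}$ of norm $\beta$. For the pairs in (9), linearity of $\gamma$ and (7) give
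$$\gamma(x_+,s_+)+\gamma(x_-,s_-)=2\gamma(x_0,F(x_0))\le4\varepsilon.$$
Since $M(x_+-x_-)-(s_+-s_-)=2r$, Lemma 3.1 yields
$$\beta\le\frac{\varepsilon}{\beta\sigma_k}+\frac{2\varepsilon}{\mu\sqrt{\sigma_k}}.$$
So $t=\beta\sqrt{\sigma_k}/\mu$ satisfies $t\le\vartheta/t+2\vartheta$, whence $t\le2\vartheta+1$. $\square$

**Corollary 3.1.** *Let $F$ be affine and monotone. Consider two logarithmically homogeneous self-concordant barriers, with parameters $\vartheta$ and $\hat\vartheta$, and zeros of their smoothed normal maps with $\vartheta\mu^2=\hat\vartheta\hat\mu^2$. Then $\sigma_k\le9\vartheta\hat\vartheta\,\hat\sigma_k$ for every $k$.*

*Proof.* By Theorem 3.2, $\sigma_k\le(2\vartheta+1)^2(\mu/\hat\mu)^2\hat\sigma_k$, and $(\mu/\hat\mu)^2=\hat\vartheta/\vartheta$. $\square$

*Remark 3.1.* The perturbation $r$ in Definition 3.1 cannot be omitted. For $K=\mathbb R_+\times\mathbb R$ and $F(x)=(1,ax_2)$ with $a>0$, the $\varepsilon$-solutions do not depend on $a$, yet $a$ is a singular value of $A$.

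*Remark 3.2.* A subproblem of [7, Algorithm 4.1] replaces $F$ by $F+c^{-1}(\,\cdot-\bar x)$, where $\bar x$ is the previous iterate. For affine $F$, Theorem 3.1 therefore applies at all its Newton iterates. At a given $(z,\mu)$, the proximal term replaces $A$ by $A+c^{-1}I$. Since $\langle v,Av\rangle\ge0$, the $k$th singular value of this matrix lies between $\max\{\sigma_k,c^{-1}\}$ and $\sigma_k+c^{-1}$. Thus, for fixed $\vartheta$, the proximal term changes the order of $\sigma_k$ precisely when $w_k$ is large compared with $\mu\sqrt c$.

## 4. ERROR BOUNDS

In this section, $F$ is affine and monotone, $S$ is nonempty and bounded, and singular values are evaluated along a smoothing path. We write $g\asymp h$ if $g/h$ stays between two positive constants as the argument tends to $0^+$.

Let $L$ be the subspace parallel to $\operatorname{aff}S$, and let $d=\dim L$. We have $d<n$, since otherwise $F$ would vanish on an open set, and $S$ would equal $K$. Fix $x^*$ in the relative interior of $S$, and $\eta>0$ such that all points of $\operatorname{aff}S$ within $2\eta$ of $x^*$ lie in $S$. Note that
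$$\operatorname{dist}(x',S)=\operatorname{dist}(x'-x^*,L)\qquad\text{when }\|x'-x^*\|\le\eta.$$
We measure the sensitivity of the solution set near $x^*$ by
$$\rho(\varepsilon)=\sup\{\operatorname{dist}(x',S):\ \|x'-x^*\|\le\eta,\ r'\in T(x'),\ \|r'\|\operatorname{dist}(x',S)\le\varepsilon\}.$$

**Theorem 4.1.** *Let $F$ be affine and monotone, with a nonempty bounded solution set of dimension $d$. Then $\rho(\varepsilon)\to0$ as $\varepsilon\to0^+$, and along a smoothing path,*
$$\tau_k\asymp\mu^2\quad(1\le k\le d),\qquad\tau_{d+1}\asymp\min\Big\{1,\frac{\mu^2}{\rho(\mu^2)^2}\Big\}.$$

*Proof.* Each $\beta_k$ is nondecreasing. For $0<t\le1$, replace $(x_0,v,r)$ in (9) by $((1-t)x^*+tx_0,\,tv,\,tr)$. Since $x'\mapsto\langle x',F(x')\rangle$ is convex, we obtain
$$t\beta_k(\varepsilon)\le\beta_k(t\varepsilon)\le\beta_k(\varepsilon).\tag{10}$$
By (10), Theorem 3.2 and Proposition 2.1, it suffices to show that $\beta_k\asymp1$ for $k\le d$, that $\beta_{d+1}\to0$, and that $\beta_{d+1}\asymp\rho$. Below, $C$ denotes constants independent of $\varepsilon$.

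*Step 1: the first $d$ widths.* Taking $x_0=x^*$, $v\in L$ and $r=0$ gives $\beta_k(\varepsilon)\ge2\eta$ for $k\le d$.

Next, let $v\in D(\varepsilon,\varepsilon/\beta)$ have norm $\beta$. In the notation of (9), the four products $\langle x_\pm,s_\pm\rangle$ and $\langle x_\pm,s_\mp\rangle$ are nonnegative, and their sum is $4\langle x_0,F(x_0)\rangle$. Hence the pairs $(x_\pm,s_\pm)$ have gaps at most $4\varepsilon$, and their residuals have norms at most $\varepsilon/\beta$.

If $\varepsilon\to0$ along a sequence on which $\beta$ stays away from zero, then $\operatorname{dist}(x_\pm,S)\to0$ by Lemma 2.2(a). So $\beta$ stays bounded and $\operatorname{dist}(v,L)\to0$. The first conclusion shows that $\beta_1(\varepsilon)$, and hence every $\beta_k(\varepsilon)$, is bounded for small $\varepsilon$. The second shows that $\beta_{d+1}(\varepsilon)\to0$, because in a ball of dimension $d+1$ we can choose $v\perp L$.

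*Step 2: $\beta_{d+1}\le C\rho$.* Let $\varepsilon$ be small and let $\beta$ be admissible for $k=d+1$. Choose $v\perp L$ of norm $\beta$ in the corresponding ball. After changing the signs of $v$ and $r$ if necessary,
$$a:=\operatorname{dist}(x_+-x^*,L)\ge\beta.$$
Both $x_0$ and $\beta$ are bounded, so there is a constant $\theta\in(0,1]$ with $\theta\|x_+-x^*\|\le\eta/2$ and $\theta\beta\le\eta$. Put $s^*=F(x^*)$, $t=\theta\beta/a$ and
$$(\tilde x,\tilde s)=(1-t)(x^*,s^*)+t(x_+,s_+).$$
This pair has residual $tr$, and satisfies $\|\tilde x-x^*\|\le\eta/2$ and $\operatorname{dist}(\tilde x-x^*,L)=\theta\beta$. By monotonicity,
$$\langle x^*,s_+\rangle+\langle x_+,s^*\rangle\le2\big(\langle x^*,F(x_0)\rangle+\langle x_0,s^*\rangle\big)\le2\varepsilon.$$
Its gap is therefore at most $4t^2\varepsilon+2t(1-t)\varepsilon\le4\varepsilon$.

Lemma 2.1(b) gives $r'\in T(x')$ with $\|x'-\tilde x\|\le\theta\beta/2$ and $\|r'\|\le9\varepsilon/(\theta\beta)$. Then
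$$\|x'-x^*\|\le\eta,\qquad\tfrac12\theta\beta\le\operatorname{dist}(x',S)\le\tfrac32\theta\beta.$$
Hence $\rho(14\varepsilon)\ge\theta\beta/2$. Taking the supremum over $\beta$ and using (10) completes this step.

*Step 3: $\rho\le C\beta_{d+1}$.* Let $\varepsilon=\vartheta\mu^2$ be small, and let $z=z(\mu)$. By Theorem 3.2 and Step 1, $\sigma_{d+1}>0$ and
$$b:=\mu/\sqrt{\sigma_{d+1}}\le\beta_{d+1}(\varepsilon).$$
By (7), $\gamma(\bar x,F(\bar x))\le\varepsilon$ for every $\bar x\in S$. For a unit vector $u\in L$, Lemma 3.1 applied to the solutions $x^*\pm\eta u$ thus gives $\operatorname{dist}(u,V_d)\le\vartheta b/\eta$. Since $L$ and $V_d$ have the same dimension, their orthogonal projectors differ in norm by at most $\vartheta b/\eta$. Consequently,
$$\operatorname{dist}(v,L)\le\operatorname{dist}(v,V_d)+\vartheta b\|v\|/\eta\qquad\text{for all }v\in\mathbb E.\tag{11}$$
Lemma 3.1 also gives $\operatorname{dist}(x-x^*,V_d)\le3\vartheta b$. As $x$ is bounded by Lemma 2.2(a),
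$$\operatorname{dist}(x-x^*,L)\le Cb.\tag{12}$$

Now take $x'$ and $r'$ as in the definition of $\rho(\varepsilon)$, and put $a=\operatorname{dist}(x',S)$. We must show that $a\le Cb$, so we may assume $a>b$. Let $\bar x$ be the projection of $x'$ onto $\operatorname{aff}S$. For each unit vector $u\in L$, the point $\bar x+\eta u$ is a solution. Monotonicity of $T$ then gives
$$\eta\langle u,r'\rangle\le\langle x'-\bar x,r'\rangle\le\varepsilon.$$
So the component of $r'$ in $L$ has norm at most $\varepsilon/\eta$. Splitting along $L$ and $L^\perp$, and using (12) and $\|r'\|\le\varepsilon/a$, we get
$$\langle x'-x,r'\rangle\le\frac{\varepsilon}{\eta}\|x'-x\|+\frac{\varepsilon}{a}(a+Cb)\le C\varepsilon.$$
By (7), $\gamma(x',F(x')-r')\le C\varepsilon$. Finally, Lemma 3.1 for $x'$ and $x^*$, together with (11), yields
$$a\le\frac{\varepsilon}{a\sigma_{d+1}}+\frac{C\varepsilon}{\mu\sqrt{\sigma_{d+1}}}+\vartheta b=\frac{\vartheta b^2}{a}+(C+1)\vartheta b.$$
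Since $a>b$, the right-hand side is at most a constant times $b$. $\square$

We say that an *error bound with exponent $\alpha\in(0,1]$* holds at a solution $x^*$ if, for some constant $C$,
$$\operatorname{dist}(\operatorname{Proj}_K(z'),S)\le C\|F^{\rm nor}(z')\|^\alpha$$
whenever $\operatorname{Proj}_K(z')$ is sufficiently close to $x^*$. When $\alpha=1$, we call it a *Lipschitz error bound*.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, the following are equivalent for each $\alpha\in(0,1]$.*

(a) *An error bound with exponent $\alpha$ holds at some relative interior point of $S$.*

(b) *Such an error bound holds at every relative interior point of $S$.*

(c) *There is $c>0$ such that $\tau_{d+1}\ge c\,\mu^{2(1-\alpha)/(1+\alpha)}$ for all small $\mu$.*

*Proof.* Fix any $x^*$ and $\eta$ as above. By Theorem 4.1, (c) is equivalent to
$$\rho(\varepsilon)\le C\varepsilon^{\alpha/(1+\alpha)}\tag{13}$$
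for some $C$ and all small $\varepsilon$. Since $\rho\le\eta$, we may equally require (13) for all $\varepsilon>0$.

Let $\|x'-x^*\|\le\eta$, $r'\in T(x')$ and $a=\operatorname{dist}(x',S)>0$. The inequalities $a\le C\|r'\|^\alpha$ and $a\|r'\|\le\varepsilon$ imply $a^{1+\alpha}\le C\varepsilon^\alpha$. So an error bound at $x^*$ implies (13) when $\eta$ is small enough. Conversely, (13) with $\varepsilon=a\|r'\|$ gives $a\le C^{1+\alpha}\|r'\|^\alpha$. $\square$

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, suppose that $K$ is semialgebraic. Then there are rational numbers $\kappa_1\ge\dots\ge\kappa_n\ge0$, depending only on $F$ and $K$, such that $\tau_k\asymp\mu^{\kappa_k}$ for every logarithmically homogeneous self-concordant barrier. They satisfy $\kappa_k=2$ for $k\le d$ and $\kappa_{d+1}<2$. The best exponent in $(0,1]$ of an error bound at a relative interior solution is*
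$$\frac{2-\kappa_{d+1}}{2+\kappa_{d+1}}.$$
*If $K$ is polyhedral, then $\kappa_{d+1}=0$.*

*Proof.* By the Tarski–Seidenberg theorem, each $\beta_k$ is semialgebraic. It is positive and bounded near zero, so its Puiseux expansion gives $\beta_k(\varepsilon)\asymp\varepsilon^{a_k}$ with $a_k\ge0$ rational; see [2]. Take $\kappa_k=\max\{0,2-4a_k\}$, and apply Proposition 2.1, Theorems 3.2 and 4.1, and Corollary 4.1. When $K$ is polyhedral, the graph of $T^{-1}$ is a finite union of polyhedra. Such a map is locally upper Lipschitz [16], which gives a Lipschitz error bound. $\square$

The barrier in Corollary 4.2 need not have any algebraic structure.

## 5. NONLINEAR COMPLEMENTARITY PROBLEMS

We return to a continuously differentiable monotone map $F$. Let $x^*$ be a solution and put $z^*=x^*-F(x^*)$. Near $x^*$, Proposition 2.1 shows that the Newton matrices have uniformly bounded inverses if and only if $\sigma_1$ is bounded away from zero.

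**Theorem 5.1.** *Suppose that $x^*$ is the only solution. The Newton matrices along a smoothing path have uniformly bounded inverses as $\mu\to0^+$ if and only if a Lipschitz error bound holds at $x^*$.*

*Proof.* By Lemma 2.2(a), $x\to x^*$ along the path.

Assume the error bound. Lemma 2.1(b), applied to $(x,s)$ with $t=\mu$, then shows that $\|x-x^*\|=O(\mu)$. Suppose that $\sigma_1\to0$ along a sequence $\mu\to0$. Choose $v\in V_1$ of norm $b=\mu/\sqrt{\sigma_1+\mu}$, so that $b\to0$ and $\mu=o(b)$. By (3) and (6), $(x+v,s-Hv)$ is a pair with gap at most $\vartheta\mu^2$. Its residual is $Av+o(b)=o(b)$. Applying Lemma 2.1(b) with $t=\mu$ once more gives $r'\in T(x')$ with
$$\|x'-x^*\|=b+o(b),\qquad\|r'\|=o(b).$$
This contradicts the error bound.

Conversely, assume that $\sigma_1$ is bounded away from zero. Lemma 3.1 with $k=1$, applied to $(x,s)$ and $(x^*,F(x^*))$, gives
$$\|x-x^*\|\le o(\|x-x^*\|)+3\vartheta\mu/\sqrt{\sigma_1}.$$
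Hence $\|x-x^*\|=O(\mu)$. If the error bound fails, there is a sequence of points $x'$ and $r'\in T(x')$ with $0<a:=\|x'-x^*\|\to0$ and $0<\|r'\|=o(a)$. Choose $\mu=\sqrt{a\|r'\|}=o(a)$. Then $\|x'-x\|=a+o(a)$, and (7) gives $\gamma(x',F(x')-r')=O(\mu^2)$. But Lemma 3.1 now yields $\|x'-x\|\le o(a)+O(\mu)=o(a)$, a contradiction. $\square$

Iterates need not stay close to the path. Bounds in a full neighbourhood of $z^*$ correspond to *strong regularity*, by which we mean that $T^{-1}$ is single-valued and Lipschitz continuous near $0$.

**Theorem 5.2.** *The Newton matrices have uniformly bounded inverses as $(z,\mu)\to(z^*,0^+)$ if and only if the problem is strongly regular. If $\ell>0$ is a Lipschitz constant of $T^{-1}$ near $0$, then*
$$\limsup_{(z,\mu)\to(z^*,0^+)}\|A^{-1}\|\le\big(\sqrt\vartheta+\sqrt{\vartheta-1}\big)^2\ell.\tag{14}$$

*Proof.* Assume strong regularity. We first note that a pair $(\tilde x,\tilde s)$ with small gap $g>0$ and small residual $\tilde r$ satisfies
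$$\|\tilde x-T^{-1}(\tilde r)\|\le2\sqrt{\ell g};\tag{15}$$
cf. [13]. Indeed, for a unit vector $u$ and $t=\sqrt{g/\ell}$, Lemma 2.1(a) with $r'=\tilde r+tu$ gives $\langle\tilde x-T^{-1}(\tilde r),u\rangle\le g/t+\ell t$.

Consider a sequence $(z,\mu)\to(z^*,0)$ along which $\sigma_1$ has a finite limit $\sigma$. Let $v\in V_1$ be a unit vector, and put $b=\mu/(\|v\|_H^2+\mu)^{1/2}\le\sqrt\mu$. By (6), $(x\pm bv,\,s\mp bHv)$ are pairs with a common gap $g\le\vartheta\mu^2$, where
$$g/b^2=(\vartheta-1)\|v\|_H^2+\vartheta\mu\le(\vartheta-1)\sigma_1+\vartheta\mu.$$
Their residuals tend to zero and differ by $2bAv+o(b)$. Hence (15) gives
$$2b\le2b\ell(\sigma_1+o(1))+4\sqrt{\ell g}.$$
In the limit, $1\le\ell\sigma+2\sqrt{(\vartheta-1)\ell\sigma}$; i.e., $\sqrt{\ell\sigma}\ge\sqrt\vartheta-\sqrt{\vartheta-1}$. This proves (14).

Conversely, suppose that $\|\mathcal J^{-1}\|\le C$ for $\|z-z^*\|<2\eta$ and small $\mu$. Let $U$ be the open ball of radius $\eta/C$ about $0$. For small $\mu$ we have $F_\mu^{\rm nor}(z^*)\in U$. For each $r\in U$, the equation
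$$\dot z=\mathcal J^{-1}\big(r-F_\mu^{\rm nor}(z^*)\big),\qquad z(0)=z^*,$$
then has a solution on $[0,1]$ that stays within $2\eta$ of $z^*$, and $F_\mu^{\rm nor}(z(1))=r$.

This preimage of $r$ is isolated. The set of all preimages is homeomorphic, through $p(\cdot,\mu)$, to the convex set $T_\mu^{-1}(r)$, so it is a singleton. Thus $(F_\mu^{\rm nor})^{-1}$ is single-valued and $C$-Lipschitz on $U$. By the Arzelà–Ascoli theorem, letting $\mu\to0^+$ along a sequence gives a Lipschitz right inverse of $F^{\rm nor}$ on $U$. Its composition with $\operatorname{Proj}_K$ is a Lipschitz selection of $T^{-1}$. A monotone operator with a continuous selection on an open set coincides there with that selection, so the problem is strongly regular. $\square$

## 6. EXAMPLES

**6.1. Exponents and constants.** Every exponent in $[0,2)$ occurs for a problem with a unique solution.

**Example 6.1.** For $a\ge2$, let
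$$K=\{x\in\mathbb R^3:x_1,x_3\ge0,\ x_1x_3^{a-1}\ge|x_2|^a\},\qquad F(x)=(1,0,x_3-1).$$
Here $F$ is the gradient of $\varphi(x)=x_1+\frac12(x_3-1)^2$, and the only solution is $x^*=(0,0,1)$. For $r'\in T(x')$ with $x'$ near $x^*$, convexity gives
$$\langle r',x'-x^*\rangle\ge\varphi(x')\ge c\|x'-x^*\|^a$$
for some $c>0$. On the other hand, for small $t>0$, the pair
$$\big((t^a,t,1),\ (1,-at^{a-1},(a-1)t^a)\big)$$
has gap zero and residual $O(t^{a-1})$. Hence $\rho(\varepsilon)\asymp\varepsilon^{1/a}$. By Theorem 4.1, $\tau_1\asymp\mu^{2-4/a}$ for every barrier in our class.

The next two examples show that the orders in $\vartheta$ of Corollary 3.1, for equal parameters, and of (14) cannot be improved. In both, $\vartheta\ge3$.

**Example 6.2.** Let $K=\mathbb R^3_+$, $F(x)=(x_1+x_2-1,\ x_1+x_2-1,\ 1)$ and $f(x)=-\sum_ia_i\log x_i$ with $a_i\ge1$. Along the path, $x_i\to a_i/(a_1+a_2)$ for $i=1,2$, and
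$$\sigma_1/\mu^2\to\tfrac12(a_1+a_2)^2(a_1^{-1}+a_2^{-1}).$$
The limit is $4$ for $a=(1,1,\vartheta-2)$, and exceeds $(\vartheta-1)^2/2$ for $a=(1,\vartheta-2,1)$. Both barriers have parameter $\vartheta$.

**Example 6.3.** Let $K=\mathbb S^2_+$, $F(X)=\operatorname{diag}(X_{11}-1,1)$ and
$$f(X)=-\log\det X-(\vartheta-2)\log X_{22}.$$
The projector is smooth near $Z^*=\operatorname{diag}(1,-1)$. In the coordinates $(X_{11},\sqrt2X_{12},X_{22})$, its Jacobian at $Z^*$ is $\operatorname{diag}(1,\frac12,0)$, and that of the normal map is $\operatorname{diag}(1,\frac12,1)$. So $T^{-1}$ is smooth near $0$ with Jacobian $\operatorname{diag}(1,1,0)$ at $0$, and every $\ell>1$ is a local Lipschitz constant.

The path is diagonal, with $X_{11}\to1$ and $X_{22}=(\vartheta-1)\mu^2$. The off-diagonal direction is an eigenvector of $A$ with eigenvalue $\mu^2/(X_{11}X_{22})$. Thus the left-hand side of (14) is at least $\vartheta-1$.

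**6.2. Jacobian consistency.** One might try to bound inverse Newton matrices by showing that all limits of $J_zp(z,\mu)$ as $(z,\mu)\to(z^*,0^+)$ belong to the Clarke Jacobian $\partial\operatorname{Proj}_K(z^*)$. On the cone below, this fails for every logarithmically homogeneous barrier in the sense of [7] that is twice continuously differentiable. We make no claim about the weaker form of consistency in [5], where $z$ is held fixed.

**Proposition 6.1.** *Let*
$$K=\{x\in\mathbb R^3:x_1\ge0,\ x_2\ge0,\ -x_2\le x_3\le x_1\},$$
*and let $f$ be any twice continuously differentiable logarithmically homogeneous barrier for $K$ with positive definite Hessians. There is $z\in\mathbb R^3$ with the following properties.*

(a) *The matrix $J_zp(\mu z,\mu)$ is independent of $\mu$ and does not belong to $\partial\operatorname{Proj}_K(0)$.*

(b) *For some linear map $F$, the normal map is a bijection with Lipschitz inverse, while $JF_\mu^{\rm nor}(\mu z)$ is singular for all $\mu>0$.*

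*In particular, monotonicity cannot be dropped from Theorem 5.2.*

*Proof.* The extreme rays of $K$ are spanned by $e_1$, $e_2$, $e_1+e_3$ and $e_2-e_3$. Its facet normals are $e_1$, $e_2$, $e_1-e_3$ and $e_2+e_3$. Each of these vectors has a zero among its first two coordinates. Hence the orthogonal projector onto the span of any face has $(1,2)$ entry zero. These projectors are the linear pieces of $\operatorname{Proj}_K$. Therefore every element of $\partial\operatorname{Proj}_K(0)$ has $(1,2)$ entry zero, and $\operatorname{Proj}_K(z)_1$ does not depend on $z_2$.

We claim that the $(1,2)$ entry of $(I+\nabla^2f(x))^{-1}$ is nonzero for some $x$. Suppose not, and denote partial derivatives by subscripts. Replacing $x$ by $x/\sqrt t$ and computing the cofactor, we get
$$t^2f_{13}f_{23}-tf_{12}(1+tf_{33})=0\qquad\text{for all }t>0.$$
Thus $f_{12}=0$ and $f_{13}f_{23}=0$ on the interior of $K$, which is given by $x_1>\max\{0,x_3\}$ and $x_2>\max\{0,-x_3\}$. The first identity shows that $f_1$ and $f_{13}$ depend only on $(x_1,x_3)$, and that $f_2$ and $f_{23}$ depend only on $(x_2,x_3)$.

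If $f_{13}$ vanished wherever $x_3>0$, homogeneity would give $f_1=c/x_1$ there for a constant $c$. Then $f(x_1,1,1)$ would stay bounded as $x_1\downarrow1$, which is impossible for a barrier. So, by homogeneity, for each $x_3>0$ there is $x_1$ with $f_{13}(x_1,x_3)\ne0$. It follows that $f_{23}=0$ wherever $x_3>0$. Hence $f_3$ and $f_{33}$ do not depend on $x_2$ in that region.

By the symmetry $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$ of $K$, the same argument shows that $f_{33}$ does not depend on $x_1$ where $x_3<0$. By continuity, $f_{33}(x_1,x_2,0)$ is constant. Being homogeneous of degree $-2$, it is zero. This contradicts positive definiteness and proves the claim.

Take $x$ as in the claim, let $\xi\ne0$ be the entry in question, and put $z=x+\nabla f(x)$. Then $J_zp(\mu z,\mu)=(I+\nabla^2f(x))^{-1}$, which proves (a).

For (b), let $F(y)=y-\xi^{-1}y_1e_2$. Then
$$F^{\rm nor}(y)=y-\xi^{-1}\operatorname{Proj}_K(y)_1\,e_2,$$
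and its inverse is the Lipschitz map $y\mapsto y+\xi^{-1}\operatorname{Proj}_K(y)_1\,e_2$. However,
$$\det JF_\mu^{\rm nor}(\mu z)=1-\xi^{-1}\,e_1^TJ_zp(\mu z,\mu)\,e_2=0.\qquad\square$$

## 7. CONCLUSION

For monotone linear complementarity problems and logarithmically homogeneous self-concordant barriers, the singular values of the smoothed Newton matrix are determined, up to constant factors, by the sensitivity of the unsmoothed problem. When the solution set is nonempty and bounded, their orders along the smoothing path are the same for all such barriers. They reveal the dimension of the solution set and the exponents of the error bounds in its relative interior.

For nonlinear monotone problems, we characterized only the boundedness of the inverse Newton matrices. A description of all their singular values would also have to account for the variation of $JF$, and we leave it open.
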